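# Limits of Representation Learning for Stable Off-Policy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen state representation can make off-policy temporal-difference learning stable for one target policy. Control requires more, since the same representation must serve whichever greedy policy the agent adopts. We prove that this cannot be achieved at polynomial cost. We construct a two-action environment and $d$ features such that any representation that approximates these features, and avoids divergence for all of their greedy policies, has dimension $2^{\Omega(d^{1/7})}$. The representation may be designed with full knowledge of the environment, the data cover every policy up to a constant factor, and $3d$ features would suffice for any single policy. The bound applies to Q-learning with a realizable optimal value function. For overparameterized representations, it becomes a lower bound on learning time. We complement it by showing that singular vectors stabilize Q-learning under a stronger coverage condition, and that without coverage, state aggregation is optimal at long horizons up to a constant in the exponent.

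## 1. Introduction

Temporal-difference (TD) methods can diverge when they combine function approximation with off-policy data (Baird, 1995; Tsitsiklis & Van Roy, 1997). The classical counterexamples are small, and each disappears once its features are replaced by better ones. They leave open whether divergence is inherent in generalization or is merely a symptom of poor features.

Ghosh & Bellemare (2020) gave evidence for the second view. They showed that an orthogonal representation makes TD(0) stable under any data distribution if its span is invariant under the target policy's transitions. They also connected such representations to auxiliary tasks used in deep reinforcement learning. Their guarantee concerns one policy, and they asked for an extension to the policies that arise in policy iteration. Such an extension would let an agent learn its features once and then safely run standard control algorithms on them.

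In this paper, we show that no general guarantee of this kind is possible at polynomial cost. We fix an environment and $d$ features whose expressive power must be retained. The representation is then chosen freely. Unless its dimension is $2^{\Omega(d^{1/7})}$, TD(0) diverges on the greedy policy of some linear combination of the original features. If the representation contains those features, there is also a reward for which it expresses $Q^*$ exactly and Q-learning fails to converge to $Q^*$.

The usual explanations of off-policy failure do not apply to our environment. It has two actions, its model is known, and the updates use exact expectations. After two steps, no policy visits any state-action pair more than 24 times as often as the data do. The obstruction is that a stable representation must be approximately closed under multiplication. If it expresses a collection of binary state variables, it must also retain their products. A small representation loses some product, and a greedy policy turns that loss into a self-reinforcing overestimate.

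We also identify what is achievable. If coverage holds after one step instead of two, adding polynomially many singular vectors makes Q-learning converge. Without coverage, and at long horizons, stability for all policies costs $(1-\gamma)^{-\Theta(d)}$ features in the worst case.

## 2. Background

We consider a finite Markov decision process (MDP) with transition kernel $P$, reward $r$ and discount factor $\gamma<1$. A policy $\pi$ induces a transition matrix $P^\pi$ on state-action pairs. The data distribution $\xi$ has full support, and $\Xi=\operatorname{diag}(\xi)$. We write $\langle f,g\rangle=f^\top\Xi g$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm of a parameter vector is $|\theta|$.

### 2.1. Temporal Difference Methods

A *representation* is a matrix $\Phi$ with $D$ columns, which defines value functions $\Phi\theta$. Its covariance is $\Sigma=\Phi^\top\Xi\Phi$, and it is *orthogonal* if $\Sigma=I$. The orthogonal projection onto its span is $\Pi$. With step size $\alpha>0$, the expected TD(0) update is
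$$\theta_{t+1}=\theta_t-\alpha\,(A^\pi_\Phi\theta_t-\Phi^\top\Xi r),\qquad A^\pi_\Phi=\Phi^\top\Xi(I-\gamma P^\pi)\Phi .$$
Expected Q-learning takes the same step with $\pi$ greedy for $\Phi\theta_t$.

Following Ghosh & Bellemare (2020), we call $\Phi$ *stable* for $\pi$ if every eigenvalue of $A_\Phi^\pi$ has positive real part. We call it *divergent* for $\pi$ if $A^\pi_\Phi$ has a negative real eigenvalue. In that case the value estimates grow exponentially for every reward, every step size and almost every initialization.

### 2.2. Size and Accuracy

A constant feature is always stable, and so is a lookup table. A meaningful lower bound must therefore account for both accuracy and size.

**Definition 2.1.** Let $\eta,\lambda\ge0$. A representation **$(\eta,\lambda)$-expresses** a subspace $V$ if every $v\in V$ admits a $\theta$ with
$$\|\Phi\theta-v\|^2+\lambda|\theta|^2\le\eta^2\|v\|^2 .$$
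Its **effective dimension** is $D_\lambda=\sum_j\nu_j/(\nu_j+\lambda)$, where the sum runs over the nonzero eigenvalues $\nu_j$ of $\Sigma$.

At $\lambda=0$, these notions reduce to approximation error and rank. Positive $\lambda$ lets us treat arbitrarily wide representations, since $D_\lambda\le\operatorname{tr}(\Sigma)/\lambda$. A *greedy policy of $V$* is a policy that is the unique greedy policy of some $Q\in V$.

### 2.3. Approaches to Stability

**Policy-Specific Methods:** The invariant representations of Ghosh & Bellemare (2020) depend on the target policy. So do the subspaces identified in later analyses of auxiliary tasks (Le Lan et al., 2023; Tang et al., 2023). Another approach reweights the data for each target policy (Kolter, 2011; Sutton et al., 2016; van der Laan & Kallus, 2026).

**Conditions for Control:** Convergence is known for averaging architectures (Gordon, 1995; Wang, 2026), and when the data covariance dominates that of greedy actions (Melo et al., 2008). Achiam et al. (2019) relate divergence to generalization by the tangent kernel. Hutter et al. (2019) show that features must have flat extrema if the projected Bellman equation is to identify the value function across environments. There the environment is chosen after the features. We use the opposite order.

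**Statistical Lower Bounds:** Offline learning with realizable values can require exponentially many observations (Wang et al., 2021; Zanette, 2021). Ordinary coverage does not restore sample efficiency (Foster et al., 2022), although one-step coverage does (Xie & Jiang, 2021). These lower bounds hide the MDP from the learner, so they do not rule out a small stable representation of a known MDP.

**Approximation Theory:** A bounded operator on $L^p$ that fixes a given subspace may need very large rank (Figiel et al., 1988; Bourgain, 1992). Our comparison of diagonal coefficients along a chain of characters borrows from this literature and from Enflo (1973). Those results assume a bound on an operator norm, whereas stability constrains only eigenvalues.

## 3. Instability of Arbitrary Representations

### 3.1. A Lower Bound for Greedy Policies

Our main result fixes the environment before the representation is chosen.

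**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every even $k\ge2$ and every $m\ge2k$, there are a two-action transition kernel and a subspace $V$ of dimension $d=\Theta(m(k^6+k\log m))$ for which the following hold. The data distribution $\xi$ is the stationary distribution of the uniform policy.*

*(a) From any state-action pair and under any sequence of policies, the pair visited two or more steps later has distribution at most $24\xi$.*

*(b) Let $1-c/k^3\le\gamma<1$ and $\lambda\ge0$. Suppose that $\Phi$ $(\eta,\lambda)$-expresses $V$, where*
$$\eta\le\frac{c(1-\gamma)}{d}\qquad\text{and}\qquad D_\lambda\le c\binom mk .$$
*Then there is a $Q\in V$, with $\|Q\|_\infty\le4(k+1)$ and action gap at least $2$ in every state, whose greedy policy $\pi$ gives $A^\pi_\Phi$ a real eigenvalue below $-\lambda$.*

All proofs are in Appendix B.

The iteration matrix does not involve the reward, so the theorem also covers representations tailored to a known reward. Policy iteration started from the estimate $Q$ diverges in its first evaluation step.

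### 3.2. Consequences for Control

Taking $m=2k$ gives $d=\Theta(k^7)$ and $\binom mk\ge2^k$.

**Corollary 3.2.** *Let $m=2k$ and $\gamma=1-c/k^3$, with $k$ sufficiently large. Suppose that $\Phi$ is not divergent for any greedy policy of $V$.*

*(i) If $\|v-\Pi v\|\le d^{-2}\|v\|$ for all $v\in V$, then $D\ge2^{\Omega(d^{1/7})}$.*

*(ii) Let $\operatorname{tr}\Sigma\le1$, with $D$ arbitrary. Suppose that for every $v\in V$, gradient descent on $\frac12\|\Phi\theta-v\|^2$, started at zero with step size at most one, has relative error at most $d^{-2}/2$ after $t$ steps. Then $t\ge2^{\Omega(d^{1/7})}$.*

Part (ii) shows that width is no remedy. Any fixed kernel that learns $V$ in polynomial time by supervised gradient descent is divergent for some greedy policy.

One may instead fix $\gamma$ close to one and let $m$ grow. Theorem 3.1 then gives $D\ge d^{\Omega((1-\gamma)^{-1/3})}$.

The instability also reaches Q-learning.

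**Corollary 3.3.** *Under the hypotheses of Theorem 3.1(b), suppose that $\Phi$ has full column rank and that its span contains $V$. There is a reward with $Q^*\in V$ such that, for all but finitely many step sizes and almost every initialization, expected Q-learning satisfies*
$$\|\Phi\theta_t-Q^*\|_\infty\ge1\quad\text{for infinitely many }t.$$

Fitted Q-iteration is Q-learning with an orthogonal basis and unit step size. Hence, when $D\le c\binom mk$, there is also a reward for which $Q^*\in V$ is an unstable fixed point of fitted Q-iteration.

### 3.3. The Environment

Put $K=k+1$ and $n=\lceil C_0(k^6+k\log m)\rceil$, where $C_0$ is a large absolute constant. Each action leads deterministically to a *node*. The next state consists of that node and some fresh, independent, uniform labels
$$x\in\{0,1\}^m,\qquad i\in\{1,\dots,n\},\qquad\tau\in\{0,\dots,k\}.$$
The nodes form three layers, which are visited cyclically (Table 1).

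| Layer | Node $z$ | Mass $\mu(z)$ | State | Action $+$ leads to | Action $-$ leads to |
|---|---|---|---|---|---|
| 1 | point $x$ | $2^{-m}/12$ | $(x,i,\tau)$ | $(i,+)$ | $(i,-)$ |
| 1 | poles $o_+,\ o_-$ | $1/12,\ 1/6$ | $(o_\pm,i)$ | $(i,+)$ | $(i,-)$ |
| 2 | relay $(i,\pm)$ | $1/(6n)$ | $(i,\pm)$ | $h_+$ | $h_-$ |
| 3 | hub $h_+$ | $1/6$ | $(h_+,x)$ | $o_+$ | $x$ |
| 3 | hub $h_-$ | $1/6$ | $h_-$ | $o_-$ | $o_-$ |

*Table 1. The environment of Theorem 3.1. The node distribution $\mu$ is stationary for the uniform policy. For a state $s$ drawn at node $z$, we set $\xi(s,a)=\frac12\mu(z)\Pr(s\mid z)$.*

For a function $\psi$ on nodes, let $J\psi(s,a)$ be its value at the node to which $(s,a)$ leads. Let $\mathcal U$ be the space of node functions whose restriction to the points is affine in $x$. We define
$$V=J\mathcal U+\{(s,a)\mapsto a\,g(s):g\in\mathcal G\},$$
where $\mathcal G$ consists of the state functions $g$ such that:

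- for each $i$, $g(x,i,\tau)$ is a linear combination of $1$, $(-1)^\tau$, $(-1)^\tau\tau$, and the functions $x_j$ and $(-1)^\tau x_j$ for $j\le m$;
- $g(h_+,x)$ is affine in $x$;
- $g$ is arbitrary on the remaining $4n+1$ states.

Counting dimensions gives $nm\le d\le8nm$.

### 3.4. Source of the Instability

Suppose that the points in a half-cube $B$ have value $1$, and that those outside carry a small parity pattern. The hub $h_+$ chooses between a random point and a pole of value $1$. With exact values, it can never obtain more than $1$.

If the representation generalizes part of the pattern into $B$, then some points appear to be worth more than $1$. The hub selects them, as in the overestimation effect of Thrun & Schwartz (1993). The relays pass the inflated value back to every point, and the pattern is reproduced at a larger scale.

A small representation must generalize in this way across some coordinate, since it retains constants but cannot retain every parity of degree $k$. The remaining difficulty is that an arbitrary representation has other feedback paths, which could cancel this one. We suppress them by assigning random signs to the relays.

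## 4. Representations with Stability Guarantees

### 4.1. Policy-Specific Representations

The cost in Theorem 3.1 comes from sharing one representation among policies.

**Proposition 4.1.** *In the environment of Theorem 3.1, every policy has a stable orthogonal representation of dimension at most $3d$ whose span contains $V$.*

### 4.2. Singular Vector Representations

The two steps in Theorem 3.1(a) cannot be reduced to one. View $P$ as an operator from $L^2(\xi P)$ to $L^2(\xi)$, where $\xi P$ is the distribution of next states in the data.

**Theorem 4.2.** *Suppose that $P(s'\mid s,a)\le\bar C\,\xi(s',a')$ for all $s,a,s',a'$. Let $\Phi$ be any orthogonal representation whose span contains the top $\lceil4\bar C^2/(1-\gamma)^2\rceil$ left singular vectors of $P$, or all of them if there are fewer. Then $\Phi$ is stable for every policy. For every reward, initialization and step size $\alpha\le1$, expected Q-learning converges to a limit $Q_\infty$ with*
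$$\|Q_\infty-Q^*\|\le\frac{2\sqrt{\bar C}}{1-\gamma}\,\|Q^*-\Pi Q^*\|.$$

Under one-step coverage, any $d$ features can thus be stabilized at an additive cost independent of $d$.

### 4.3. Aggregated Representations

Without coverage, and for stability under all policies, the worst-case cost can be determined up to a constant in the exponent. Call $\Phi$ *uniformly accurate* for $V$ if $\|v-\Pi v\|_\infty\le(1-\gamma)\|v\|_\infty$ for all $v\in V$.

**Theorem 4.3.** *(i) In every MDP, every $d$-dimensional subspace has a uniformly accurate representation that is stable for all policies and has dimension at most $(5/(1-\gamma))^d$.*

*(ii) Let $d=2m$, let $\ell\ge32$ be even, and let $1-\gamma\le1/(m\ell^2)$. There are a two-action MDP and a $d$-dimensional subspace such that, for every data distribution, every uniformly accurate representation that is stable for all deterministic policies has dimension at least $\frac17(\ell/32)^{d/8}$.*

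When $1/(1-\gamma)$ exceeds a sufficiently large multiple of $d^2$, the two bounds give $(1-\gamma)^{-\Theta(d)}$. The lower bound survives any fixed reweighting of the data.

Part (i) is classical state aggregation (Gordon, 1995). Part (ii) makes the argument of Hutter et al. (2019) quantitative, using a hidden exceptional set as in Zanette (2021). Unlike Theorem 3.1, it permits poorly covered policies that are not greedy for the features.

## 5. Conclusion

We have shown that a fixed representation cannot in general be small, accurate and stable for greedy control, even with two actions, a known model and constant coverage. The result holds for every procedure that produces such a representation, including any auxiliary task.

Several questions remain. We do not know whether the exponent $1/7$ can be raised to one, or whether the cost is superpolynomial at a fixed discount factor. Corollary 3.3 establishes failure to converge to $Q^*$, but does not bound the return of the resulting policies. Finally, our lower bounds leave room for representations that change with the policy, and Proposition 4.1 shows how large the savings from doing so can be.

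## A. Linear Algebra and Probability

We use the following standard facts.

- **Determinants:** $\det(I-XY)=\det(I-YX)$. A real matrix whose eigenvalues have positive real parts has positive determinant. In particular, $\det(I-N)>0$ if $N$ has spectral radius below one.
- **Khintchine's inequality:** For independent uniform signs $\sigma_1,\dots,\sigma_n$ and $p\ge2$, we have $\mathbb E|\sum_i\sigma_i|^p\le(pn)^{p/2}$.
- **Auerbach's lemma:** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Covering:** The unit ball of a $d$-dimensional normed space can be covered by at most $(1+2/\varepsilon)^d$ balls of radius $\varepsilon$.

For operators between Euclidean spaces, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

## B. Proofs

### B.1. Proof of Theorem 3.1

**Part (a).** Condition on the history up to arrival at any node. The following node equals a given point only if the fresh label $x$ matches it, which has probability $2^{-m}$. Similarly, it equals a given relay with probability at most $1/n$. Every other node has mass at least $1/12$. Thus the following node has distribution at most $12\mu$, and the pair chosen there has distribution at most $24\xi$.

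**Part (b).** Below, $C$ denotes an absolute constant that may change between occurrences and does not depend on $C_0$. We may assume that $\Phi$ has full column rank. Indeed, restricting the parameters to $(\ker\Phi)^\perp$ preserves both the hypotheses and the nonzero eigenvalues of $A_\Phi^\pi$.

Node functions carry the $L^2(\mu)$ norm, which makes $J$ an isometry. State functions carry the $L^2$ norm of the state marginal of $\xi$. Identify a deterministic policy with a state function $b$ taking values $\pm1$, and define
$$\Delta f(s)=\tfrac12\big(f(s,+)-f(s,-)\big),\qquad R_bg(z)=\mathbb E[b(s)g(s)\mid z].$$
Then $\|\Delta f\|^2\le\operatorname{Var}f$ and $\|R_b\|\le1$. With the superscript $0$ denoting the uniform policy,
$$P^b=P^0+JR_b\Delta .$$
The matrix $A^0_\Phi$ is positive definite because $\xi$ is stationary for $P^0$. Set
$$\Gamma=\Delta\Phi(A_\Phi^0+\lambda I)^{-1}\Phi^\top\Xi J,\qquad\Gamma_0=\Delta(I-\gamma P^0)^{-1}J.$$
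By Appendix A,
$$\det(A^b_\Phi+\lambda I)=\det(A^0_\Phi+\lambda I)\,\det(I-\gamma R_b\Gamma).$$
It therefore suffices to find a $Q\in V$ with the stated bounds whose greedy policy satisfies
$$\det(I-\gamma R_b\Gamma)<0.\tag{1}$$
The monic polynomial $u\mapsto\det(A^b_\Phi+uI)$ then has a root above $\lambda$.

We first compute $\Gamma_0$. Under the uniform policy, all nodes in layer 1 have the same successor distribution, and so do all nodes in layer 2. Hence $(I-\gamma P^0)^{-1}J\psi=J\psi'$, where $\psi'-\psi$ is constant on each of these two layers. In particular, $\psi\in\mathcal U$ implies $\psi'\in\mathcal U$. Table 1 gives
$$\begin{aligned}
\Gamma_0\psi(x,i,\tau)&=\Gamma_0\psi(o_\pm,i)=\tfrac12\big(\psi(i,+)-\psi(i,-)\big),\\
\Gamma_0\psi(i,\pm)&=\tfrac12\big(\psi(h_+)-\psi(h_-)\big)+\tfrac\gamma2\big(\tfrac12\psi(o_+)+\tfrac12\mathbb E_x\psi(x)-\psi(o_-)\big),\\
\Gamma_0\psi(h_+,x)&=\tfrac12\big(\psi(o_+)-\psi(x)\big),\qquad\Gamma_0\psi(h_-)=0 .
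\end{aligned}\tag{2}$$

**Lemma B.1 (On-policy solutions).** *We have $\|\Gamma_0\|\le17$. Restricted to mean-zero functions, $\Gamma$ satisfies $\|\Gamma\|\le17$ and $\|\Gamma\|_F^2\le289D_\lambda$. For $\psi\in\mathcal U$,*
$$\|(\Gamma-\Gamma_0)\psi\|\le\frac{35\eta}{1-\gamma}\|\psi\|.$$

*Proof.* Let $Y_0,Y_1,\dots$ be the stationary chain of pairs under the uniform policy. One transition from a node in layer 1 or 2 gives the stationary conditional distribution on the next layer. So, given $Y_0$, each of $Y_3,Y_4,Y_5$ has the distribution $\xi$ conditioned on its layer. If $j$ is uniform on $\{3,4,5\}$, then $Y_j$ is an independent copy of $Y_0$. Therefore
$$2\operatorname{Var}f=\mathbb E\big(f(Y_j)-f(Y_0)\big)^2\le\tfrac{50}3\,\mathbb E\big(f(Y_1)-f(Y_0)\big)^2\le34\,\langle f,(I-P^0)f\rangle .$$

Put $\mathcal E(f,g)=\langle g,(I-\gamma P^0)f\rangle$ and $[f]^2=(1-\gamma)(\mathbb Ef)^2+\operatorname{Var}f$. Both the constants and the mean-zero functions are invariant under $P^0$, so
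$$\mathcal E(f,f)\ge[f]^2/17,\qquad|\mathcal E(f,g)|\le2[f][g],\qquad\|\Delta f\|\le[f]\le\|f\|.\tag{3}$$
Thus $(I-\gamma P^0)^{-1}$ has norm at most $17$ on mean-zero functions. Since $\Gamma_0$ annihilates constants, $\|\Gamma_0\|\le17$.

Now let $\theta=(A^0_\Phi+\lambda I)^{-1}\Phi^\top\Xi J\psi$, and suppose that $\psi$ has mean zero. Let $\Phi_c$ denote the centered features and $\Sigma_c\preceq\Sigma$ their covariance. Put
$$\rho^2=\theta^\top(\Sigma_c+\lambda I)\theta,\qquad F=(\Sigma_c+\lambda I)^{-1/2}\Phi_c^\top\Xi,$$
using the pseudoinverse if necessary. By (3),
$$\rho^2/17\le\mathcal E(\Phi\theta,\Phi\theta)+\lambda|\theta|^2=\theta^\top\Phi_c^\top\Xi J\psi\le\rho\,|FJ\psi|.$$
Hence $\|\Gamma\psi\|\le\rho\le17|FJ\psi|$. The nonzero squared singular values of $F$ are $\nu/(\nu+\lambda)$, for the nonzero eigenvalues $\nu$ of $\Sigma_c$. Each is at most one, and their sum is at most $D_\lambda$. This proves both bounds on $\Gamma$.

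The last claim is a version of Céa's lemma. Let $\psi\in\mathcal U$, and define $\theta$ by the same formula. The function $f=(I-\gamma P^0)^{-1}J\psi$ lies in $V$ and has norm at most $\|\psi\|/(1-\gamma)$. Choose $\theta'$ for $f$ as in Definition 2.1, and put $e=\theta-\theta'$. The equation defining $\theta$ gives
$$\mathcal E(\Phi e,\Phi e)+\lambda|e|^2=\mathcal E(f-\Phi\theta',\Phi e)-\lambda\theta'^\top e\le2\eta\|f\|\big([\Phi e]^2+\lambda|e|^2\big)^{1/2}.$$
By (3), $[\Phi e]\le34\eta\|f\|$, and so $\|\Delta(\Phi\theta-f)\|\le35\eta\|f\|$. ∎

Let $\tilde\Gamma$ be the linear map that equals $\Gamma_0$ on $\mathcal U$ and $\Gamma$ on $\mathcal U^\perp$. Functions in $\mathcal U^\perp$ have mean zero, so Lemma B.1 gives
$$\|\tilde\Gamma\|\le17\sqrt2<25,\qquad\|\Gamma-\tilde\Gamma\|\le\frac{35\eta}{1-\gamma},\qquad\operatorname{rank}(\Gamma-\tilde\Gamma)\le d.\tag{4}$$
We first prove (1) with $\tilde\Gamma$ in place of $\Gamma$.

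For $S\subseteq\{1,\dots,m\}$ with $|S|\le k$, define
$$\chi_S(x)=(-1)^{\sum_{j\in S}x_j},\qquad p_S(x,\tau)=(-1)^\tau\Big(2\sum_{j\in S}x_j-2\tau+1\Big).$$
Each $p_S(x,\tau)$ is an odd integer of magnitude below $2K$. We use the classical expression of parity as an alternating sum of thresholds:
$$\sum_{\tau=0}^k\operatorname{sgn}p_S(x,\tau)=\chi_S(x).\tag{5}$$
To verify it, put $u=\sum_{j\in S}x_j$. Since $k$ is even, the left side equals $2\sum_{\tau\le u}(-1)^\tau-1=(-1)^u$.

Extend functions on points by zero to the other nodes. For such a function $w$, define $Mw(x)=-2\tilde\Gamma w(h_+,x)$.

**Lemma B.2 (Generalization across a coordinate).** *If $D_\lambda\le\binom mk/2312$, there are a set $S$ with $|S|<k$, a coordinate half-cube $B$ and a threshold $\tau_0$ such that $v=\chi_S\mathbf 1_{B^c}$ satisfies*
$$\zeta:=\mathbb E_x\big[\mathbf 1_B(x)\operatorname{sgn}p_S(x,\tau_0)\,Mv(x)\big]\ge\frac1{8K^2}.$$

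*Proof.* Put $\beta(S)=\mathbb E_x[\chi_S\,M\chi_S]$. By (2), $\beta(\emptyset)=1$.

The states $(h_+,x)$ have total mass $1/6$, so $\mathbb E_x(Mw)^2\le24\|\tilde\Gamma w\|^2$. The functions $\sqrt{12}\,\chi_S$ with $|S|=k$ are orthonormal in $\mathcal U^\perp$. Lemma B.1 therefore gives
$$\sum_{|S|=k}\beta(S)^2\le578D_\lambda\le\tfrac14\tbinom mk .$$
Some set of size $k$ thus has $\beta\le1/2$. Adding its elements one at a time, we find $S$ and $j\notin S$ with $\beta(S)-\beta(S\cup\{j\})\ge1/(2k)$.

Write $\chi_S=\chi^0+\chi^1$, splitting according to the value of $x_j$. Then $\chi_{S\cup\{j\}}=\chi^0-\chi^1$, and
$$\beta(S)-\beta(S\cup\{j\})=2\,\mathbb E_x[\chi^0M\chi^1]+2\,\mathbb E_x[\chi^1M\chi^0].$$
One of the two half-cubes $B$ therefore has $\mathbb E_x[\mathbf 1_B\chi_S\,Mv]\ge1/(8k)$. Expand the factor $\chi_S$ by (5) and take the largest of the $K$ terms. ∎

We now define the policy. For signs $\varepsilon,\sigma_1,\dots,\sigma_n$, put
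$$q(x,\tau)=\varepsilon p_S(x,\tau)+2K\mathbf 1_B(x),\qquad q'(x)=-\varepsilon p_S(x,\tau_0)+2K\mathbf 1_{B^c}(x),$$
and
$$\begin{gathered}
g(x,i,\tau)=\sigma_iq(x,\tau),\qquad g(o_\pm,i)=g(i,\pm)=\pm\sigma_i,\\
g(h_+,x)=q'(x),\qquad g(h_-)=1.
\end{gathered}$$
The function $g$ lies in $\mathcal G$ and takes odd integer values of magnitude below $4K$. Hence $Q(s,a)=a\,g(s)$ lies in $V$ and has the required norm and action gap. Its greedy policy is $b=\operatorname{sgn}g$.

Let $L=\gamma R_b\tilde\Gamma$, and split it into blocks by layer. Functions supported on layers 2 and 3 belong to $\mathcal U$, so (2) gives
$$L=\begin{pmatrix}N&L_{12}&0\\L_{21}&0&L_{23}\\L_{31}&0&0\end{pmatrix}.$$
Define two functions on layer 1 by
$$y_0=\mathbf 1_B+\mathbf 1_{o_+}-\mathbf 1_{o_-},\qquad y=y_0+\varepsilon v/K,$$
and put $\delta=1/(128K^3)$. Note that $\|y\|\le1$.

**Lemma B.3 (The amplifying loop).** *There is a linear functional $\kappa$, independent of $\sigma$ and of norm at most $C$, such that*
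$$L_{12}(L_{21}+L_{23}L_{31})w=\kappa(w)\,y .$$
*If $1-\gamma\le1/(200K^3)$, then one choice of $\varepsilon$ gives $\kappa(y)\ge1+2\delta$.*

*Proof.* By (5), $\mathbb E_\tau\operatorname{sgn}q(x,\tau)=y(x)$. From (2) and the definition of $b$,
$$\begin{aligned}
L_{12}\psi&=\gamma y\cdot\frac1{2n}\sum_i\sigma_i\big(\psi(i,+)-\psi(i,-)\big),\\
L_{21}w(i,\pm)&=\pm\gamma\sigma_i\tilde\Gamma w(i,\pm),\\
L_{23}\psi(i,\pm)&=\pm\tfrac\gamma2\sigma_i\big(\psi(h_+)-\psi(h_-)\big).
\end{aligned}$$
The signs $\sigma_i$ cancel in the composition. This leaves
$$\kappa(w)=\frac{\gamma^2}{2n}\sum_{i,\pm}\tilde\Gamma w(i,\pm)+\frac{\gamma^3}2\Big(\mathbb E_x\big[\operatorname{sgn}q'(x)\,\tilde\Gamma w(h_+,x)\big]-\tilde\Gamma w(h_-)\Big).$$
Each term averages over a set of states of mass at least $1/6$, so $\|\kappa\|\le C$ by (4).

Since $y_0\in\mathcal U$, (2) gives $\tilde\Gamma y_0(i,\pm)=7\gamma/8$, $\tilde\Gamma y_0(h_+,x)=\frac12\mathbf 1_{B^c}(x)$ and $\tilde\Gamma y_0(h_-)=0$. As $q'>0$ on $B^c$, we obtain $\kappa(y_0)=\frac78\gamma^3+\frac18\gamma^3=\gamma^3$.

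In $\kappa(v)$, only the contribution of the states $(h_+,x)$ with $x\in B$ depends on $\varepsilon$. Thus $\kappa(v)=\kappa_0+\varepsilon\gamma^3\zeta/4$, where $\kappa_0$ is independent of $\varepsilon$ and $\sigma$. Choose $\varepsilon$ so that $\varepsilon\kappa_0\ge0$. Then
$$\kappa(y)\ge\gamma^3\Big(1+\frac1{32K^3}\Big)\ge1+\frac1{64K^3}.\qquad∎$$

Fix this $\varepsilon$. It remains to control the block $N$, which collects the other feedback paths. The layer-1 part of $R_b$ is $\sum_i\sigma_iR_i$, where, for a state function $f$,
$$R_if(x)=\tfrac1n\mathbb E_\tau[\operatorname{sgn}q(x,\tau)f(x,i,\tau)],\qquad R_if(o_\pm)=\pm\tfrac1nf(o_\pm,i).$$
These operators do not depend on $\sigma$, and Jensen's inequality gives $\sum_i\|R_if\|^2\le\|f\|^2/n$.

Let $\mathcal W$ be the span of $y$ and the ranges of the operators $R_i(\Gamma-\tilde\Gamma)$. It is also independent of $\sigma$, and $\dim\mathcal W\le nd+1$ by (4).

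**Lemma B.4 (Random relays).** *If $C_0$ is sufficiently large, some $\sigma$ satisfies*
$$\det(I-N)>0,\qquad\|(I-N)^{-1}y-y\|\le\frac C{\sqrt n},\qquad\big\|(I-N)^{-1}|_{\mathcal W}\big\|\le C\sqrt d .$$

*Proof.* Choose $\sigma$ uniformly at random. We have $N=\sum_i\sigma_iN_i$, where $N_i$ is the restriction of $\gamma R_i\tilde\Gamma$ to functions on layer 1. For each fixed such function $w$,
$$\mathbb E\|Nw\|^2=\sum_i\|N_iw\|^2\le\frac{\|\tilde\Gamma w\|^2}n\le\frac{625}n\|w\|^2 .\tag{6}$$

For $p\ge2$, expand $N^pw$ as a sum over words $(i_1,\dots,i_p)$. Group the words by their monomial $\sigma_{i_1}\cdots\sigma_{i_p}$, reduced using $\sigma_i^2=1$. The size of a group is a Fourier coefficient of $(\sum_i\sigma_i)^p$, so Khintchine's inequality bounds it by $(pn)^{p/2}$. Distinct monomials are orthogonal. Applying Cauchy–Schwarz within each group and then iterating (6) gives
$$\mathbb E\|N^pw\|^2\le(pn)^{p/2}\sum_{i_1,\dots,i_p}\|N_{i_1}\cdots N_{i_p}w\|^2\le\Big(625\sqrt{p/n}\Big)^p\,\frac{\|\tilde\Gamma w\|^2}{625}.\tag{7}$$

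Let $p_0=\lceil\log_2(nm^k)\rceil$. For large $C_0$, we have $625\sqrt{p_0/n}\le1/16$. The functions in $\mathcal U$ supported on layer 1 form a space of dimension $m+3$. By Lemma B.1, the restriction of $\tilde\Gamma$ to layer 1 therefore has squared Hilbert–Schmidt norm at most $289(m+3+D_\lambda)\le625m^k$. Summing (7) over an orthonormal basis gives
$$\mathbb E\|N^{p_0}\|_F^2\le16^{-p_0}m^k\le1/n .$$

Put $Z=\sum_{p=1}^{p_0-1}N^p$. By (6), (7) and Minkowski's inequality,
$$\big(\mathbb E\|Zw\|^2\big)^{1/2}\le\frac{\|w\|}{\sqrt n}\Big(25+625\sum_{p\ge2}\sqrt p\,4^{2-p}\Big)\le\frac{C\|w\|}{\sqrt n}.$$
Apply this to $y$ and to an orthonormal basis of $\mathcal W$. By Markov's inequality, a single $\sigma$ satisfies all three bounds
$$\|N^{p_0}\|\le2/\sqrt n,\qquad\|Zy\|\le C/\sqrt n,\qquad\|Z|_{\mathcal W}\|_F\le C\sqrt d .$$
The first bound shows that $N$ has spectral radius below one. The remaining claims follow from $(I-N)^{-1}=(I-N^{p_0})^{-1}(I+Z)$. ∎

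**Completing the proof.** Fix this $\sigma$, and put $y'=(I-N)^{-1}y$. Since $n\ge C_0k^6$, for large $C_0$ we have
$$\kappa(y')\ge1+2\delta-C/\sqrt n\ge1+\delta .$$
Eliminating layers 2 and 3 and applying Lemma B.3 gives
$$\det(I-L)=\det(I-N-y\kappa)=\det(I-N)\,\big(1-\kappa(y')\big)<0 .$$

Finally, we return from $\tilde\Gamma$ to $\Gamma$. Let $L'=\gamma R_b(\Gamma-\tilde\Gamma)$, and suppose that $(I-L)u=e$ with $e$ in the range of $L'$. In blocks, this says
$$u_3=e_3+L_{31}u_1,\qquad u_2=e_2+L_{21}u_1+L_{23}u_3,\qquad(I-N-y\kappa)u_1=e',$$
where $e'=e_1+L_{12}(e_2+L_{23}e_3)$. We have $e'\in\mathcal W$ and $\|e'\|\le C\|e\|$. Setting $w=(I-N)^{-1}e'$, we obtain
$$u_1=w+\frac{\kappa(w)}{1-\kappa(y')}\,y'.$$
Lemma B.4 and $k^6\le d$ give $\|u\|\le C\sqrt d\,\delta^{-1}\|e\|\le Cd\|e\|$. By (4),
$$\|(I-L)^{-1}L'\|\le\frac{Cd\,\eta}{1-\gamma}\le Cc .$$
Choose $c$ small enough that this is below one and that the hypotheses of Lemmas B.2 and B.3 hold. Then
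$$\det(I-\gamma R_b\Gamma)=\det(I-L)\,\det\big(I-(I-L)^{-1}L'\big)<0,$$
which is (1). ∎

### B.2. Proof of Corollary 3.2

For large $k$, the choice $\eta=d^{-2}$ meets the tolerance of Theorem 3.1. Part (i) is then the case $\lambda=0$.

For part (ii), consider a left singular direction of $\Phi$ with squared singular value $\nu\le1$. Gradient descent maps the coefficient of $v$ in this direction to a parameter coefficient, with multiplier $(1-(1-\alpha\nu)^t)/\sqrt\nu\le\sqrt t$. Hence $|\theta_t|^2\le t\|v\|^2$, and $\Phi$ $(\eta,\lambda)$-expresses $V$ for $\lambda=\eta^2/(2t)$. Theorem 3.1 gives $c\,2^k<D_\lambda\le2td^4$. ∎

### B.3. Proof of Corollary 3.3

Take $Q$ and $\pi$ from Theorem 3.1, and set $r=Q-\gamma P^\pi Q$. Since $\pi$ is greedy for $Q$, we have $Q^*=Q=\Phi\theta^*$ for some $\theta^*$.

On the bounded set $O=\{\theta:\|\Phi\theta-Q^*\|_\infty<1\}$, the greedy policy is $\pi$. There Q-learning multiplies $\theta-\theta^*$ by $I-\alpha A^\pi_\Phi$. Let $w$ be a left eigenvector for a negative eigenvalue of $A_\Phi^\pi$. An orbit that remains in $O$ must lie in the hyperplane $w^\top(\theta-\theta^*)=0$.

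The Q-learning map is piecewise affine with finitely many pieces. For all but finitely many $\alpha$, every piece is invertible, so preimages of null sets are null. The initializations whose orbits ever reach this hyperplane therefore form a null set. ∎

### B.4. Proof of Proposition 4.1

The node transition matrix of any policy has rank at most $2n+4\le d$. Indeed, its layer-1 rows are supported on the $2n$ relays, its layer-2 rows are supported on the two hubs, and it has two further rows. The matrix $(P^\pi)^2$ factors through it. Hence
$$V+P^\pi V+\operatorname{range}\big((P^\pi)^2\big)$$
is a $P^\pi$-invariant subspace of dimension at most $3d$. An orthogonal basis of an invariant subspace is stable (Ghosh & Bellemare, 2020, Theorem 4.1). ∎

### B.5. Proof of Theorem 4.2

Summing over states in the support of $\xi P$, we have
$$\|P\|_F^2=\sum_{s'}\frac{\sum_{s,a}\xi(s,a)P(s'\mid s,a)^2}{\xi P(s')}\le\sum_{s'}\max_{s,a}P(s'\mid s,a)\le\bar C .$$
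The choice of singular vectors therefore gives $\sqrt{\bar C}\,\|(I-\Pi)P\|\le(1-\gamma)/2$.

Define a norm by
$$\|f\|_*=\min\big\{\|g\|_\infty+\sqrt{\bar C}\,\|e\|:f=g+e\big\}.$$
Since $\bar C\ge1$, we have $\|f\|\le\|f\|_*\le\sqrt{\bar C}\|f\|$.

Let $v$ be a state function with $|v(s)|\le\max_a|f(s,a)|$. Coverage gives $P(\max_ae^2)\le\bar C\|e\|^2$ at every pair, and so $(Pv^2)^{1/2}\le\|f\|_*$ at every pair. Thus both $\|Pv\|_\infty$ and $\|v\|_{L^2(\xi P)}$ are at most $\|f\|_*$. Writing $\Pi Pv=Pv-(I-\Pi)Pv$, we obtain
$$\gamma\|\Pi Pv\|_*\le\gamma\Big(1+\frac{1-\gamma}2\Big)\|f\|_*\le\frac{1+\gamma}2\|f\|_* .$$

It follows that $\Pi\mathcal T$ is a $\frac{1+\gamma}2$-contraction in this norm, whether $\mathcal T$ is the Bellman optimality operator or the Bellman operator of a policy. For orthogonal features, the update is $Q\mapsto(1-\alpha)Q+\alpha\Pi\mathcal TQ$, which proves convergence and stability. Finally,
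$$\|Q_\infty-Q^*\|_*\le\tfrac{1+\gamma}2\|Q_\infty-Q^*\|_*+\|\Pi Q^*-Q^*\|_*,$$
which rearranges to the error bound. ∎

### B.6. Proof of Theorem 4.3

**Part (i).** Evaluation at a state-action pair is a functional of norm at most one on $(V,\|\cdot\|_\infty)$. By Appendix A, the pairs can be partitioned into at most $(5/(1-\gamma))^d$ cells, each of diameter at most $1-\gamma$ in the dual norm. Use the normalized cell indicators as features. Then $\Pi$ averages within cells, so the representation is uniformly accurate. Moreover, $\|\gamma\Pi P^\pi\|_\infty\le\gamma$ for every $\pi$, which gives stability.

**Part (ii).** The nodes are the points $x\in\mathbb Z_\ell^m$. A state is a pair $(x,i)$, with $i$ uniform in $\{1,\dots,m\}$, and action $a=\pm1$ leads to $x+ae_i$. Put $\omega=2\pi/\ell$. Let $V$ be spanned by the images under $J$ of the functions $\cos\omega x_i$ and $\sin\omega x_i$. Suppose that $\Phi$ is uniformly accurate and that $D<\frac17(\ell/32)^{m/4}$.

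For a node $u$, define
$$\vartheta_i=\omega(x_i-u_i),\qquad\psi_u(x)=\frac1m\sum_i\cos\vartheta_i,\qquad f=\Pi J\psi_u=\Phi\theta .$$
Uniform accuracy gives $\|f-J\psi_u\|_\infty\le1-\gamma$, so $\theta\ne0$. For any policy,
$$A^\pi_\Phi\theta=\Phi^\top\Xi J\,y^\pi,\qquad y^\pi(x)=\psi_u(x)-\gamma\,\mathbb E_{i,\,a\sim\pi}f((x,i),a).$$
As $\pi$ ranges over stochastic policies, $y^\pi$ ranges over a product of closed intervals $I_x$.

If $f$ were replaced by $J\psi_u$, the center of $I_x$ would have magnitude at most $1-\gamma+\omega^2/(2m)$. Its half-width would be $\gamma m^{-1}\sin\omega\;\mathbb E_i|\sin\vartheta_i|$. Restoring $f$ moves each endpoint by at most $1-\gamma\le\omega^2/(20m)$. Hence every $I_x$ meets the interval $[-0.6,0.6]\cdot\omega^2/m$.

Call $x$ *bad* for $u$ if $\sin\vartheta_i=0$ for more than $m/4$ coordinates. Since $\ell$ is even, every nonzero $|\sin\vartheta_i|$ is at least $\sin\omega$. When $x$ is not bad, the half-width above is therefore at least $0.7\,\omega^2/m$, using $\omega<0.2$ and $\gamma>0.99$. In that case $I_x$ contains $[-0.1,0.1]\cdot\omega^2/m$. For uniform $u$, each $x$ is bad with probability at most $2^m(2/\ell)^{m/4}=(32/\ell)^{m/4}$.

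Let $\mathcal R$ be the row space of $\Phi^\top\Xi J$, equipped with the unweighted $\ell_1$ norm. Take an Auerbach basis $(g_j)$ of $\mathcal R$, and put $w=\sum_j|g_j|$. Then $\sum_xw(x)\le D$, and $|g(x)|\le w(x)\|g\|_1$ for all $g\in\mathcal R$. By averaging over $u$, some $u$ has a bad set of $w$-weight below $1/7$. For this $u$ and every $g\in\mathcal R$,
$$\max_\pi\sum_xg(x)y^\pi(x)\ge\frac{\omega^2}m\Big(0.1\cdot\frac67-0.6\cdot\frac17\Big)\|g\|_1=0 .$$
The separating hyperplane theorem now gives a stochastic policy with $y^\pi\perp\mathcal R$. For that policy, $A_\Phi^\pi\theta=0$.

Changing a policy at one state changes $A^\pi_\Phi$ by a multiple of a fixed matrix of rank at most one. The determinant is therefore affine in each $\pi(+\mid s)$ separately, and attains its minimum at a deterministic policy. That policy has $\det A_\Phi^\pi\le0$, so $\Phi$ is not stable for it. ∎
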